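# Mixtures of Logits are Identifiable up to Five Components but not Six: A Mixture-of-Experts Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of multinomial logits are a standard model of how a heterogeneous population picks one item from a slate. However, whether the choice probabilities determine the mixture has been known only for two components, and then only for equal mixing weights or generic parameters. We answer this question for every number $k$ of components once the number $m$ of items is large enough. For $m\ge 74$, mixtures of at most $k$ logits are identifiable if and only if $k\le5$. For $k=2$, four items suffice, which proves a conjecture of Tang. We also write the choice probabilities as a sigmoid gating mixture of experts and show that one interaction among the parameters accounts for every failure of identifiability. For all $k$, the same analysis gives generic identifiability, parameter estimation rates, and an exact learning algorithm that makes a number of queries linear in $m$.

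## 1 Introduction

In the multinomial logit model, every item has a positive weight, and a user who is shown a slate of items picks one with probability proportional to its weight. A population with several types of users is described by a mixture of such models. These mixtures approximate every random utility model [16] and are widely used in economics, revenue management and recommendation. Their components are usually interpreted as customer segments, which presupposes that the data determine them.

Little is known about when they do. Chierichetti, Kumar and Tomkins [6] proved that a *uniform* mixture of *two* logits is identifiable and can be learned from linearly many queries. They left open non-uniform mixtures and mixtures with more components. Tang [18] and Zhang et al. [20] showed that two-component mixtures are identifiable outside a set of measure zero. Tang conjectured that no exception occurs with four items, and listed unknown mixing weights and more than two components as open problems. To our knowledge, no number of items was known to suffice for all two-component mixtures, and even generic identifiability was open for three components.

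**Contributions.** Our estimation rates use an idea from the analysis of sigmoid self-attention by Yan et al. [19]. They rewrite their model as a mixture of experts (MoE), locate its degeneracies through partial differential equations (PDEs) satisfied by the product of a gate and an expert, and obtain rates from Voronoi losses when these degeneracies are absent. The first two steps have analogues for choice models, and we follow the third in Theorem 3. We prove four results (see Table 1).

*1. All equivalent mixtures.* With $m\ge4k^2$ items, we characterize the pairs of $k$-component mixtures that have the same choice probabilities (Theorem 1).

*2. The identifiability threshold.* Five components are identifiable when $m\ge74$, while six components are not identifiable for any $m$. Two components are identifiable exactly when $m\ge4$ (Theorem 2).

*3. Generic identifiability and rates.* For every $k$ and $m\ge12k^2$, a mixture whose components differ on enough items is identifiable, and we give its estimation rates (Theorem 3).

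*4. Exact learning.* In the oracle model of [6], every $k$-component mixture can be learned up to equivalence from $k^{O(k)}m$ queries (Theorem 4).

**Table 1.** Mixtures of at most $k$ logits on $m$ items.

| | Earlier work | This paper |
|---|---|---|
| Identifiability, $k=2$ | uniform mixtures [6] | if and only if $m\ge4$ |
| Identifiability, $k=3,4,5$ | open for $m\ge 2k$ | holds for $m\ge22,\ 44,\ 74$ |
| Identifiability, $k\ge6$ | open for $m\ge 2k$ | fails for every $m$ |
| Generic identifiability | $k=2$ [18, 20] | every $k$, for $m\ge12k^2$ |
| $O(m)$ exact queries | $k=2$, uniform [6] or assuming identifiability [18] | every fixed $k$ |

## 2 Background: Logit Mixtures and MoEs

**Mixture of logits.** Let $[m]=\{1,\dots,m\}$ be the set of items, where $m\ge2$. A *slate* is a nonempty set $S\subseteq[m]$. For a vector $w$, write $w(S)=\sum_{i\in S}w_i$. For $w\in(0,\infty)^m$ and $i\in S$, let
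$$F_{i,S}(w)=\frac{w_i}{w(S)}.$$
Rescaling $w$ does not change $F_{i,S}$, so we identify proportional vectors and take the open simplex $\Theta$ as the parameter space. Let $\mathcal M_k(\Theta)$ be the set of probability measures on $\Theta$ with at most $k$ atoms. A mixing measure $G=\sum_h\pi_h\delta_{w^h}$ has choice probabilities
$$p_G(i\mid S)=\sum_h\pi_hF_{i,S}(w^h).$$
This is also the attention weight of token $i$, averaged over softmax heads, under a mask that leaves the tokens in $S$ visible.

**Mixture of experts.** A sigmoid gating MoE is a sum of terms $\sigma(\text{score})\cdot\text{expert}$, where $\sigma(t)=1/(1+e^{-t})$ and the score depends on the input.

**Logit mixtures as MoEs.** Split $[m]$ into nonempty sets $J$ and $E$. Rescale $w$ so that $w(E)=1$ and write $w=(z,u)$, with $z$ indexed by $J$ and $u$ by $E$. The pair $(z,u)$ is a smooth system of coordinates on $\Theta$. For $i\in T\subseteq J$ and nonempty $U\subseteq E$,
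$$F_{i,T\cup U}(w)=\sigma\big(\log z(T)-\log u(U)\big)\cdot\frac{z_i}{z(T)}.\tag{1}$$
Thus $U\mapsto p_G(i\mid T\cup U)$ is a sigmoid gating MoE with input $U$. Its gate parameter is $(z(T),u)$. Among components that share a gate, the expert is linear in $z$, so only their average is visible. This interaction gives the PDE
$$\frac{\partial}{\partial w_1}\frac{\partial}{\partial w_2}\Big(\frac{\partial}{\partial w_1}-\frac{\partial}{\partial w_2}\Big)^2F_{i,S}=0\qquad\text{for all } i\in S\subseteq[m].\tag{2}$$
Indeed, if $S$ omits item 1 or item 2, one of the first two factors annihilates $F_{i,S}$. Otherwise $F_{i,S}$ is affine in the direction $e_1-e_2$.

## 3 Problem Setup

We call $G$ and $G'$ *equivalent* if $p_G=p_{G'}$. The class $\mathcal M_k(\Theta)$ is *identifiable* if no two distinct members are equivalent. The weight vectors, the mixing weights and the number of components are all unknown.

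**Notation.** All signed measures have finite support, and $\nu(f)=\int f\,d\nu$. A signed measure $\nu$ on $\Theta$ is *null* if $\nu(F_{i,S})=0$ for all $i\in S\subseteq[m]$. Hence $G$ and $G'$ are equivalent exactly when $G-G'$ is null. Singleton slates show that a null measure has total mass zero. The norm $\|p_G-p_{G'}\|_\infty$ is the maximum over all pairs $i\in S$, and $\|\cdot\|$ is the Euclidean norm. For $C\subseteq[m]$, let $d_C(w,w')$ be the least number of items that must be deleted from $C$ to make $w$ and $w'$ proportional on the rest of $C$.

**Least squares estimation.** Let $G_*=\sum_{j=1}^{k_*}\pi_j^*\delta_{w_*^j}$ be the true mixing measure. Fix $k\ge k_*$ and a compact set $\Theta_0\subset\Theta$ containing its atoms. We observe i.i.d. pairs $(S_t,Y_t)$, $t\in[n]$, with $Y_t\sim p_{G_*}(\cdot\mid S_t)$, where every slate of at most $2k$ items has positive probability. Let
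$$\widehat G_n\in\operatorname*{argmin}_{G\in\mathcal M_k(\Theta_0)}\sum_{t=1}^n\big\|e_{Y_t}-p_G(\cdot\mid S_t)\big\|^2 .$$

**Proposition 1.** *For fixed $m$ and $k$, we have $\|p_{\widehat G_n}-p_{G_*}\|_\infty=O_P(n^{-1/2})$.*

Appendix B.2 contains the short proof.

**The difficulty of a finite input space.** To pass from probabilities to parameters, one needs distinct gates to be linearly independent. With a continuous input this follows by locating their poles. In (1), however, the input ranges over finitely many sets, since an item cannot be repeated or perturbed. Our main tool, Lemma 2, finds a set $E$ on which the items behave as though they could be offered with arbitrary real multiplicities.

As in [19], the outcome depends on a division into two regimes, although here the relevant quantity is the number of items on which the components differ:

*(i) Sparse regime:* $d_{[m]}(w_*^j,w_*^l)<k_*^2$ for some $j\ne l$;

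*(ii) Dense regime:* $d_{[m]}(w_*^j,w_*^l)\ge k_*^2$ for all $j\ne l$.

## 4 Identifiability and Sample Complexity of Logit Mixtures

We describe all null measures in Section 4.1. We then apply the description to the two regimes and to exact learning.

### 4.1 Structure of Equivalent Mixtures

The following condition says that the experts in (1) cancel at every gate.

**Definition 1 (Balance).** A signed measure $\mu$ on $(0,\infty)^J$ is *balanced* if
$$\int z_i\,\mathbf 1\{z(T)=t\}\,d\mu(z)=0\qquad\text{for all } i\in T\subseteq J\text{ and } t\in\mathbb R .$$
For a nonempty $J\subsetneq[m]$, a signed measure $\nu$ on $\Theta$ can be written in the coordinates $(z,u)$ as $\sum_u\mu_u\otimes\delta_u$. We call the $\mu_u$ its *$J$-blocks*, and we call $\nu$ *$J$-balanced* if they are all balanced.

Summing over $i\in T$ shows that a balanced measure gives mass zero to every level set $\{z(T)=t\}$. In particular, its total mass and its one-dimensional marginals vanish. Balance is preserved when all atoms are rescaled by a common factor.

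**Example.** The finite-difference version of (2) is encoded by the polynomial $XY(1-X)(1-Y)(X-Y)^2$. Placing the coefficient of $X^xY^y$ at the point $(x,y)$ gives $\mu_+-\mu_-$, where
$$\begin{aligned}\mu_+&=\delta_{(1,3)}+\delta_{(3,1)}+\delta_{(2,3)}+\delta_{(3,2)}+\delta_{(2,4)}+\delta_{(4,2)},\\ \mu_-&=2\delta_{(2,2)}+\delta_{(1,4)}+\delta_{(4,1)}+2\delta_{(3,3)}.\end{aligned}\tag{3}$$
Under both measures, each coordinate takes the values $1,2,2,3,3,4$. On each of the lines $x+y=4,5,6$, both have mass two and barycenter on the diagonal. Hence $\mu_+-\mu_-$ is balanced.

**Theorem 1.** *Every $J$-balanced measure is null. Conversely, let $s\ge2$ and $m\ge(s-1)(s-2)+2$. Then every null measure with at most $s$ atoms is $J$-balanced for some nonempty $J\subsetneq[m]$ with $|J|\le2s^2$.*

The proof is in Appendix B.3. Taking $s=2k$ shows that, for $m\ge 4k^2$, two equivalent members of $\mathcal M_k(\Theta)$ become identical after at most $8k^2$ items are deleted.

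### 4.2 Sparse Regime and the Identifiability Threshold

By Theorem 1, worst-case identifiability depends on how few atoms a nonzero balanced measure can have. We show that it must have six atoms of the same sign, so (3) is extremal.

**Theorem 2.**

*(a) If $k\le5$ and $m\ge4k^2-6k+4$, then $\mathcal M_k(\Theta)$ is identifiable.*

*(b) If $k\ge6$, or if $m\le2k-1$, then $\mathcal M_k(\Theta)$ is not identifiable.*

*(c) $\mathcal M_2(\Theta)$ is identifiable if and only if $m\ge4$.*

The proof is in Appendix B.4. The case $m\le2k-1$ of (b) already follows from Zhao, Piech and Xia [21], and is included for completeness.

*(i) Two components.* Part (c) proves Tang's conjecture [18], and does so without assuming that the mixing weight is known.

*(ii) Uniform mixtures.* If repeated components are allowed, both measures in (3) give uniform mixtures of six logits. The threshold is therefore five for uniform mixtures as well.

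### 4.3 Dense Regime

**Voronoi loss.** Given $G=\sum_h\pi_h\delta_{w^h}$, assign each atom to a nearest true atom, breaking ties arbitrarily. Let $\mathcal A_j$ be the set of indices assigned to $w_*^j$, and put $\Delta_h=w^h-w_*^j$ for $h\in\mathcal A_j$. Define
$$\mathcal L(G,G_*)=\sum_{j=1}^{k_*}\bigg[\Big|\sum_{h\in\mathcal A_j}\pi_h-\pi_j^*\Big|+\Big\|\sum_{h\in\mathcal A_j}\pi_h\Delta_h\Big\|+\sum_{h\in\mathcal A_j}\pi_h\|\Delta_h\|^2\bigg].$$
This loss vanishes only at $G=G_*$.

**Theorem 3.** *Let $G_*$ be in the dense regime, $k\ge k_*$ and $m\ge12k^2$. There is a constant $c>0$, depending on $G_*$, $k$ and $\Theta_0$, such that*
$$\|p_G-p_{G_*}\|_\infty\ge c\,\mathcal L(G,G_*)\qquad\text{for all }G\in\mathcal M_k(\Theta_0).$$
*Consequently, no other member of $\mathcal M_k(\Theta)$ is equivalent to $G_*$, and $\mathcal L(\widehat G_n,G_*)=O_P(n^{-1/2})$.*

The proof is in Appendix B.5.

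*(i) Generic identifiability.* Almost every pair of weight vectors has $d_{[m]}=m-1$. Hence almost every $k$-component mixture is identifiable when $m\ge12k^2$.

*(ii) Parameter rates.* If $k=k_*$, all parameters are estimated at the rate $n^{-1/2}$. If $k>k_*$, the mass and the barycenter of each cell keep this rate, and fitted atoms with weights bounded below converge at the rate $n^{-1/4}$. The corresponding sample sizes for error $\epsilon$ are $O(\epsilon^{-2})$ and $O(\epsilon^{-4})$.

### 4.4 Exact Learning in Both Regimes

In the model of [6], the learner adaptively chooses slates $S$ and receives the vectors $p_{G_*}(\cdot\mid S)$. We count an arithmetic operation, a comparison, or the extraction of a real root of a polynomial as one step.

**Theorem 4.** *There is a deterministic algorithm that, given $k$ and oracle access to any $G_*\in\mathcal M_k(\Theta)$, returns an equivalent member of $\mathcal M_k(\Theta)$. It queries $k^{O(k)}m$ slates, each of at most $2k$ items, and takes $O_k(m)$ steps.*

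The proof is in Appendix B.6. The linear dependence on $m$ is optimal for slates of bounded size, since every item must appear in some query. Whenever Theorem 2 or Theorem 3 gives identifiability, the output is $G_*$ itself.

## 5 A Numerical Example

Let $G$ and $G'$ draw the weights of items 1 and 2 from $\mu_+/6$ and $\mu_-/6$, respectively, and give weight one to every other item. On a slate containing items 1, 2 and $j$ others, item 1 is chosen with probability
$$\frac16\Big(\frac{1+3}{4+j}+\frac{2+3}{5+j}+\frac{2+4}{6+j}\Big)\ \text{ under }G,\qquad \frac16\Big(\frac{2+2}{4+j}+\frac{1+4}{5+j}+\frac{3+3}{6+j}\Big)\ \text{ under }G'.$$
These agree for every $j$, and equal $523/1260$ for $j=1$. By Theorem 1 the two mixtures agree on all other slates too. One population has six segments, the other has four, and they have no segment in common.

## 6 Conclusion

Viewing a logit mixture as a sigmoid gating MoE reduces its identifiability to a cancellation among experts that share a gate. With enough items, such a cancellation requires six components, and it cannot occur when the true components differ on many items. Our results have two limitations. For $k=3,4,5$, we only locate the number of items needed between $2k$ and $4k^2-6k+4$. Also, Theorem 4 uses exact probabilities, and the constant in Theorem 3 is not explicit, so neither gives a sample bound that is uniform over all mixtures.

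---

# Supplement

Appendix A discusses related work and the origin of the tools. Appendix B contains the proofs.

## A Related Works

The closest results are those of [6, 18, 20] described in the introduction. For a single logit, Chierichetti et al. [5] determined the sample complexity of learning all slates. Results for more than two components have used richer observations. Oh and Shah [17] observe several comparisons by the same user, Zhao et al. [21] observe full rankings, and Fox et al. [9] use continuous covariates. Kim and Kim [13] identify softmax attention heads when the tokens can be varied continuously. Distributions over deterministic rankings are known not to be identifiable from choices [8], and related obstructions appear in [2]. Deterministic rankings are limits of logits with infinite weight ratios, so they do not decide the question for positive weights.

Our use of Voronoi losses follows Yan et al. [19], and our MoE representation and PDE interactions resemble theirs, although we use none of their theorems. Strong identifiability goes back to Chen [4], the role of PDEs to Ho and Nguyen [11], and Voronoi losses to Manole and Ho [15]. Lemma 2 is a form of a known fact from zonotopal algebra [12]. Lemma 3 is essentially due to Linial and Radhakrishnan [14], who build on Alon and Füredi [1]. Products of difference operators, as in (3), are the switching components of discrete tomography [10]. Nonnegative test functions vanishing on the true atoms are a standard device in moment problems; see, for example, [7].

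## B Proofs of the Results in Sections 3 and 4

### B.1 Auxiliary Lemmas

**Lemma 1.** *If $\nu$ has at most $s$ atoms, then*
$$\max_{i\in S}|\nu(F_{i,S})|\le C_{m,s}\max_{i\in S,\ |S|\le s}|\nu(F_{i,S})|.$$

*Proof.* Fix $i\in S$. For $U\subseteq S\setminus\{i\}$, let $Q(U)$ be the product of $w(U\cup\{i\})$ over the atoms $w$, and let $P(U)=Q(U)\,\nu(F_{i,U\cup\{i\}})$. Then $P$ is a polynomial of degree at most $s-1$ in the indicator vector of $U$. By Möbius inversion, $P(S\setminus\{i\})$ is a linear combination of the values $P(U)$ with $|U|\le s-1$, with coefficients depending only on $|S|$, $|U|$ and $s$. Divide by $Q(S\setminus\{i\})$, which is at least every $Q(U)$. ∎

**Lemma 2.** *Let the real vectors $a_1,\dots,a_M$ span a space of dimension at most $r$. Let $D\ge1$ and $M>r(D-1)$. Then there is a nonempty $E\subseteq[M]$ with the following property. If a polynomial of degree at most $D$ vanishes at $\sum_{e\in E}x_ea_e$ for all $x\in\{0,1\}^E$, then it does so for all $x\in\mathbb R^E$.*

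*Proof.* Start with $E=[M]$. As long as removing fewer than $D$ indices lowers the dimension of the span, remove them. This happens at most $r$ times, so the final set $E$ is nonempty. Let $W$ be the span of its vectors.

It suffices to prove the following claim for all $D\ge0$. Suppose a family in $W$ still spans $W$ after the removal of any fewer than $D$ members. Then a polynomial $P$ on $W$ of degree at most $D$ that vanishes at all subset sums of the family is zero.

For $D=0$, the polynomial is constant and $P(0)=0$. For $D\ge1$ and a member $a$, the polynomial $P(y+a)-P(y)$ has degree at most $D-1$ and vanishes at all subset sums of the other members. By induction it is zero. Hence $P$ is constant in the direction $a$. These directions span $W$, so $P=P(0)=0$. ∎

**Lemma 3.** *Let $\ell_1,\dots,\ell_K$ be affine functions on $\mathbb R^I$, each depending on at least $2K$ coordinates. Then there is a point of $\{0,1\}^I$ at which none of them vanishes.*

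*Proof.* We treat the functions one at a time. Suppose $P=\ell_1\cdots\ell_{j-1}$ is nonzero at a vertex $x$, but $\ell_j(x)=0$. There are $K$ coordinates whose flips at $x$ all change $\ell_j$ strictly in the same direction. On the subcube that they generate, $\ell_j$ vanishes only at $x$. Since $\deg P<K$, the alternating sum of $P$ over this subcube is zero. Thus $P$ is nonzero at another vertex of the subcube, and so is $P\ell_j$. ∎

For the last lemma, split $[m]$ into nonempty sets $J$ and $E$. For $i\in T\subseteq J$ and $x\in[0,\infty)^E$, define
$$F_{i,T,x}(w)=\frac{w_i}{w(T)+\sum_{e\in E}x_ew_e}=\frac{z_i}{z(T)+\langle u,x\rangle}.$$
When $x$ is the indicator vector of $U\subseteq E$, this is $F_{i,T\cup U}$.

**Lemma 4.** *Let the functional $\Lambda$ be a finite linear combination of values and derivatives at points of $\Theta$. Suppose $\Lambda(F_{i,T,x})=0$ for all $i\in T\subseteq J$ and $x\in[0,\infty)^E$. Then, for all such $i,T$ and every smooth $g$ on $(0,\infty)\times\mathbb R^E$,*
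$$\Lambda\big(z_i\,g(z(T),u)\big)=0\qquad\text{and}\qquad\Lambda\big(g(z(T),u)\big)=0.\tag{4}$$

*Proof.* Add $1/\tau$ to every coordinate of $x$, where $\tau>0$. Since $u(E)=1$, we obtain
$$\Lambda\Big(\frac{z_i}{1+\tau\,(z(T)+\langle u,x\rangle)}\Big)=0 .$$
The left side is analytic in $\tau$ near zero. Its Taylor coefficients give $\Lambda\big(z_i(z(T)+\langle u,x\rangle)^r\big)=0$ for all $r\ge0$. Comparing coefficients in $x$ proves the first identity for every monomial $g$, and hence for every polynomial. It extends to smooth $g$ by Hermite interpolation, because only finitely many derivatives at finitely many points are involved. For the second identity, apply the first to $g(t,u)/t$ and sum over $i\in T$. ∎

### B.2 Proof of Proposition 1

Let $n_S$ be the number of occurrences of $S$, and let $\hat p_S$ be the empirical choice distribution on $S$. Up to a term that does not depend on $G$, the objective equals $R(G)=\sum_Sn_S\|\hat p_S-p_G(\cdot\mid S)\|^2$. Each slate contributes at most one to $\mathbb E R(G_*)$. Since $R(\widehat G_n)\le R(G_*)$,
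$$\sum_Sn_S\|p_{\widehat G_n}(\cdot\mid S)-p_{G_*}(\cdot\mid S)\|^2\le4R(G_*)=O_P(1).$$
For $|S|\le2k$, the ratio $n_S/n$ has a positive limit, so the error on these slates is $O_P(n^{-1/2})$. Lemma 1 with $s=2k$ extends the bound to all slates. ∎

### B.3 Proof of Theorem 1

Let $\nu$ be $J$-balanced. Fix $i\in S$ and a block $\mu_u$, and put $T=S\cap J$. If $T$ is empty, then $F_{i,S}$ is constant on the block, which has mass zero. Otherwise, on each level set $\{z(T)=t\}$, the function $F_{i,S}$ is either constant or a constant multiple of $z_i$. Its integral therefore vanishes, and $\nu$ is null.

For the converse, the zero measure is $\{m\}$-balanced. Let $\nu=\sum_hc_h\delta_{w^h}$ be a nonzero null measure with at most $s$ atoms, written as points of the simplex.

**Step 1 - Real multiplicities.** For each item $e$, let $a_e=(w_e^h)_h$. The equations for the slate $[m]$ say that every $a_e$ is orthogonal to $(c_h)_h$. These vectors thus span a space of dimension at most $s-1$. Since $m-1>(s-1)(s-2)$, Lemma 2 applies to $a_1,\dots,a_{m-1}$ with $r=D=s-1$. Let $E$ be the resulting set, and let $J_0=[m]\setminus E$, which contains $m$.

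Fix $i\in T\subseteq J_0$. With $y=\sum_{e\in E}x_ea_e$, we have
$$\nu(F_{i,T,x})=\sum_h\frac{c_hw_i^h}{w^h(T)+y_h}.$$
Clearing denominators gives a polynomial in $y$ of degree at most $s-1$. It vanishes for $x\in\{0,1\}^E$ because $\nu$ is null, and hence for all $x$. So $\nu$ satisfies the hypothesis of Lemma 4.

In (4), choose $g$ to equal one at a given value of $(z(T),u)$ and zero at the other values taken by the atoms. This shows that $\nu$ is $J_0$-balanced.

**Step 2 - Choosing a small set.** Rescale all atoms so that $w(E)=1$. For $J\subseteq J_0$, group the atoms into classes according to their coordinates outside $J$. Up to a common rescaling within each class, these classes are the $J$-blocks.

Start with $J=\{m\}$. Whenever two atoms of the same $J_0$-block differ in at least one but fewer than $2s$ coordinates of $J_0\setminus J$, add those coordinates to $J$. Each addition merges two classes, so there are at most $s-1$ additions. At the end, $|J|\le1+(s-1)(2s-1)\le2s^2$. Moreover, atoms in the same $J_0$-block but in different classes differ in at least $2s$ coordinates of $J_0\setminus J$.

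**Step 3 - Each class is balanced.** Fix $i\in T\subseteq J$ and an atom $p$, and let $K$ be its class. For each atom $q\notin K$ in the $J_0$-block of $p$, the difference $q(T\cup U)-p(T\cup U)$ is an affine function of the indicator vector of $U\subseteq J_0\setminus J$. It depends on at least $2s$ coordinates. By Lemma 3, some $U$ makes all these differences nonzero.

The balance condition for this $J_0$-block, applied to the set $T\cup U$ at the level $p(T\cup U)$, now reads
$$\sum_{q\in K:\ q(T)=p(T)}\nu(\{q\})\,q_i=0.$$
Since $p$, $T$ and $i$ were arbitrary, $\nu$ is $J$-balanced. ∎

### B.4 Proof of Theorem 2

**Lemma 5.** *Every nonzero balanced measure has at least six atoms of the same sign.*

We prove the lemma after deducing the theorem.

**Proof of (a).** Suppose distinct $G,G'\in\mathcal M_k(\Theta)$ are equivalent. Then $G-G'$ is a nonzero null measure with at most $k\le5$ atoms of each sign. Since $(2k-1)(2k-2)+2=4k^2-6k+4$, Theorem 1 shows that it has a nonzero balanced block. This contradicts Lemma 5.

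**Proof of (b).** Let $k\ge6$ and $m\ge3$. Complete the atoms in (3) with common weights on the items $3,\dots,m$, and divide the masses by six. By Theorem 1, the two resulting mixtures are equivalent, and they are distinct.

Now let $m\le2k-1$, which includes the remaining case $m=2$. Put $w^t=(t,1,\dots,1)$ and $Q(t)=\prod_{j=1}^{m-1}(t+j)$. Each function $Q(t)F_{i,S}(w^t)$ is a polynomial in $t$ of degree at most $2k-2$. Its finite difference of order $2k-1$ vanishes, so
$$\sum_{t=1}^{2k}(-1)^t\binom{2k-1}{t-1}Q(t)\,\delta_{w^t}$$
is null. Its normalized positive and negative parts are distinct equivalent members of $\mathcal M_k(\Theta)$.

**Proof of (c).** Necessity follows from (b). Let $m\ge4$, and suppose $\nu=\sum_{h=1}^sc_h\delta_{w^h}$ is null, with $1\le s\le4$ distinct atoms in the simplex and all $c_h\neq0$. As its mass is zero, $s\ge2$. Let $r$ be the dimension of the span $W$ of the vectors $a_e=(w_e^h)_h$. Distinct atoms are not proportional, and $W$ is orthogonal to $(c_h)_h$. Hence $2\le r\le s-1$.

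*Case $r=3$, $s=4$.* Suppose the vectors $a_e$, $e\in S$, span $W$. The equations for the slate $S$ say that $(c_h/w^h(S))_h$ is orthogonal to $W$, so it is proportional to $(c_h)_h$. Therefore $a_S:=\sum_{e\in S}a_e$ is a multiple of the all-ones vector $\mathbf 1$.

Let $S$ index a basis of $W$, and take $j\notin S$. Both $a_S$ and $a_S+a_j$ are multiples of $\mathbf 1$, so $a_j$ is a positive multiple of $a_S$. For each $i\in S$, the set $(S\setminus\{i\})\cup\{j\}$ then also indexes a basis. Thus $a_S-a_i+a_j$, and hence $a_i$, is a multiple of $\mathbf 1$. This gives $r=1$, a contradiction.

*Case $r=2$.* The atoms lie on a line. Write $w^h=p+t_hv$, where $p=w^1$, $t_1=0$, the $t_h$ are distinct, $v\ne0$ and $v([m])=0$. Put $\rho_i=v_i/p_i$ and $\rho_S=v(S)/p(S)$. Then $\rho_S$ is a weighted mean of the $\rho_i$, $i\in S$, and
$$F_{i,S}(w^h)=\frac{p_i}{p(S)}\Big(1+(\rho_i-\rho_S)\frac{t_h}{1+t_h\rho_S}\Big).$$
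Recall that $\sum_hc_h=0$. Whenever the $\rho_i$ are not all equal on $S$, it follows that $\rho_S$ is a zero of
$$\rho\mapsto\sum_{h=2}^s\frac{c_h}{\rho+1/t_h}.$$
This rational function is nonzero and has at most $s-2\le2$ zeros.

Order the items so that $\rho_1\le\dots\le\rho_m$. These numbers are not all equal, so $\rho_j<\rho_{j+1}$ for some $j$. Consider the $m-1$ integer intervals
$$[1,j+1],\ [1,j+2],\ \dots,\ [1,m],\ [2,m],\ \dots,\ [j,m].$$
Each contains $j$ and $j+1$. Each step in the list adds a largest value or removes a smallest one, so the means $\rho_S$ strictly increase. We obtain $m-1\ge3$ zeros, a contradiction. ∎

**Proof of Lemma 5.** Suppose that a nonzero balanced measure $\mu$ on $(0,\infty)^J$ has at most five atoms of each sign, and choose such a measure with $|J|$ minimal. One-dimensional marginals vanish, so $|J|\ge2$.

**Step 1 - Reduction to the plane.** Projecting out one coordinate preserves balance and does not increase the number of atoms of either sign. By minimality, all these projections are zero. Thus every axis-parallel line through an atom contains a second atom.

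Suppose that $J$ contains three coordinates $1,2,3$. Moving along coordinates 1 and 2 shows that every nonzero slice $\{z_3=a\}$ has at least four atoms. There are at most ten atoms, so there are at most two nonzero slices. The slices sum to zero, and hence $\mu=\mu'\otimes(\delta_a-\delta_b)$, where $a\ne b$ and $\mu'\neq0$ has at most five atoms.

For $i\in T\subseteq J\setminus\{3\}$, let $\varphi(t)=\int z_i\mathbf 1\{z(T)=t\}\,d\mu'$. The balance of $\mu$ for $T\cup\{3\}$ gives $\varphi(t-a)=\varphi(t-b)$ for all $t$. A periodic function with finite support is zero, so $\mu'$ is balanced. This contradicts minimality, and therefore $|J|=2$.

**Step 2 - Exactly three levels.** Denote the coordinates by $(x,y)$, and let $t_1<\dots<t_L$ be the values of $x+y$ on the atoms. For $X>0$, define the nonzero sums of real powers
$$P_l(X)=\sum_{x+y=t_l}\mu(\{(x,y)\})\,X^x.$$
Balance on each level, and the vanishing of the two marginals, give
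$$P_l(1)=P_l'(1)=0,\qquad\sum_lP_l=0,\qquad\sum_lX^{-t_l}P_l=0.$$
By the first condition, each $P_l$ has at least three terms. If it has exactly three, its coefficients in order of increasing exponent have the form $(\alpha,-\alpha-\gamma,\gamma)$ with $\alpha\gamma>0$. Since there are at most ten atoms, $L\le3$. The last two conditions exclude $L=1$ and $L=2$. Hence $L=3$, and at least two of the $P_l$ are trinomials.

Put $a=t_2-t_1$ and $b=t_3-t_2$. The two linear relations become
$$P_2=-P_1-P_3=-X^aP_1-X^{-b}P_3.\tag{5}$$
Eliminating $P_3$ or $P_2$ gives
$$(X^{a+b}-1)P_1=(X^b-1)(-P_2),\qquad(X^{a+b}-X^b)P_1=(X^b-1)P_3.$$
Compare the lowest and the highest terms in these identities. The sums $P_1$, $-P_2$ and $P_3$ have a common lowest coefficient $\alpha$ and a common highest coefficient $\gamma$. Moreover, $P_1$ and $P_2$ have the same lowest exponent, while $P_2$ and $P_3$ have the same highest exponent. Replacing $\mu$ by $-\mu$ if necessary, we may assume $\alpha,\gamma>0$.

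**Step 3 - Counting positive atoms.** Suppose $P_1$ and $P_2$ are both trinomials. Their lowest terms cancel in $P_3=-P_1-P_2$. If their middle exponents agree, the middle terms cancel too, and $P_3$ has at most two terms. If they differ, the lowest coefficient of $P_3$ is $\pm(\alpha+\gamma)\ne\alpha$. Both cases are impossible. The same argument, applied to the highest terms of $P_1=-P_2-P_3$, shows that $P_2$ and $P_3$ are not both trinomials.

Therefore $P_1$ and $P_3$ are trinomials, and they supply four positive atoms. In at least one of the two expressions for $P_2$ in (5), the middle terms of the two trinomials have different exponents. At each of these two exponents, the coefficient of $P_2$ is at least $\alpha+\gamma-\max(\alpha,\gamma)>0$. Thus $\mu$ has six positive atoms, a contradiction. ∎

### B.5 Proof of Theorem 3

Suppose the inequality fails. Then there are $G_n\in\mathcal M_k(\Theta_0)$, distinct from $G_*$, with $\|p_{G_n}-p_{G_*}\|_\infty/\mathcal L(G_n,G_*)\to0$. Write $G_n=\sum_{h=1}^k\pi_h^n\delta_{w^{h,n}}$, allowing zero weights. After passing to a subsequence, each index $h$ belongs to a fixed cell $\mathcal A_{j(h)}$, and $w^{h,n}\to\bar w^h\in\Theta_0$.

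Let $\mathcal N$ be the set of indices with $\bar w^h=w_*^{j(h)}$, and let $\mathcal B$ be its complement. For $h\in\mathcal B$, the point $\bar w^h$ is not a true atom, because $w_*^{j(h)}$ is a true atom nearest to it.

**Step 1 - Taylor expansion.** Define
$$c_j^n=\sum_{h\in\mathcal A_j\cap\mathcal N}\pi_h^n-\pi_j^*,\qquad b^{j,n}=\sum_{h\in\mathcal A_j\cap\mathcal N}\pi_h^n\Delta_h^n,$$
$$M_n=\sum_j\big(|c_j^n|+\|b^{j,n}\|\big)+\sum_{h\in\mathcal N}\pi_h^n\|\Delta_h^n\|^2+\sum_{h\in\mathcal B}\pi_h^n .$$
The simplex has diameter $\sqrt2$, so $0<\mathcal L(G_n,G_*)\le5M_n$. Along a further subsequence,
$$\frac{c_j^n}{M_n}\to c_j,\qquad\frac{b^{j,n}}{M_n}\to b^j,\qquad\sqrt{\frac{\pi_h^n}{M_n}}\,\Delta_h^n\to q^h\ \ (h\in\mathcal N),\qquad\frac{\pi_h^n}{M_n}\to\gamma_h\ge0\ \ (h\in\mathcal B).$$
By the definition of $M_n$, these limits are not all zero. The vectors $b^j$ and $q^h$ are tangent to the simplex.

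For smooth $f$, a second-order expansion at the atoms indexed by $\mathcal N$ shows that $(G_n-G_*)(f)/M_n$ converges to
$$\Lambda(f)=\sum_j\big[c_jf(w_*^j)+\nabla f(w_*^j)[b^j]\big]+\frac12\sum_{h\in\mathcal N}\nabla^2f(w_*^{j(h)})[q^h,q^h]+\sum_{h\in\mathcal B}\gamma_hf(\bar w^h).$$
By the choice of $G_n$, we have $\Lambda(F_{i,S})=0$ for all $i\in S$.

**Step 2 - Real multiplicities.** For each item $e$, let $a_e$ list the $e$-th coordinates of the vectors $w_*^j$, $b^j$, $q^h$ $(h\in\mathcal N)$ and $\bar w^h$ $(h\in\mathcal B)$. There are at most $3k$ such vectors. Since $m-1>3k(4k-1)$, Lemma 2 applies to $a_1,\dots,a_{m-1}$ with $r=3k$ and $D=4k$. Let $E$ be the resulting set and $J=[m]\setminus E$.

Fix $i\in T\subseteq J$ and write $L_v=v(T)+\sum_{e\in E}x_ev_e$. For $f=F_{i,T,x}$,
$$f(w)=\frac{w_i}{L_w},\qquad\nabla f(w)[b]=\frac{b_i}{L_w}-\frac{w_iL_b}{L_w^2},\qquad\frac12\nabla^2f(w)[q,q]=\frac{w_iL_q^2}{L_w^3}-\frac{q_iL_q}{L_w^2}.$$
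Multiplying $\Lambda(F_{i,T,x})$ by $\prod_jL_{w_*^j}^3\prod_{h\in\mathcal B}L_{\bar w^h}$ therefore gives a polynomial of degree at most $4k$ in $\sum_ex_ea_e$. It vanishes for $x\in\{0,1\}^E$, and hence for all $x$. By Lemma 4, $\Lambda$ satisfies (4).

**Step 3 - Separating the true gates.** Write the true atoms as $(z^j,u^j)$, and let $I\subseteq J$ with $1\le|I|\le k_*$. If $j\neq l$ and $u^j=u^l$, then $z^j$ and $z^l$ differ in at least $k_*^2$ coordinates, because $G_*$ is in the dense regime. At least $k_*^2-k_*=2\binom{k_*}2$ of these lie outside $I$. By Lemma 3, there is a set $T$ with $I\subseteq T\subseteq J$ such that $z^j(T)\ne z^l(T)$ for all such pairs.

The gate parameter $\xi=(z(T),u)$ thus takes distinct values $\xi^1,\dots,\xi^{k_*}$ at the true atoms. Choose polynomials $\phi_i$ with $\phi_i(\xi^j)=z_i^j$ for all $j$, and set
$$f_I=\prod_{j=1}^{k_*}\|\xi-\xi^j\|^2+\sum_{i\in I}\big(z_i-\phi_i(\xi)\big)^2 .$$
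After expansion, every term has the form $g(\xi)$, $z_ig(\xi)$ or $z_i^2$. By (4) for the set $T$, the functional $\Lambda$ annihilates the first two kinds. By (4) for the set $\{i\}$, it annihilates the third. Hence $\Lambda(f_I)=0$.

**Step 4 - All coefficients vanish.** The function $f_I$ is nonnegative and vanishes at the true atoms. Its gradient there is zero, and its Hessian is positive semidefinite. All remaining terms of $\Lambda(f_I)$ are thus nonnegative, so
$$\nabla^2f_I(w_*^{j(h)})[q^h,q^h]=0\quad(h\in\mathcal N),\qquad\gamma_hf_I(\bar w^h)=0\quad(h\in\mathcal B).\tag{6}$$

Let $h\in\mathcal N$ and take $I=\{i\}$. Since the $\xi^j$ are distinct, the product term in $f_I$ and (6) force $\nabla\xi[q^h]=0$. The other term then forces $\nabla z_i[q^h]=0$. This holds for every $i\in J$, so all the coordinates $(z,u)$ have zero derivative along $q^h$. Hence $q^h=0$.

Let $h\in\mathcal B$ and write $\bar w^h=(\bar z,\bar u)$. Choose $I$ so that, for each $j$ with $u^j=\bar u$, it contains a coordinate where $z^j$ and $\bar z$ differ. If the product term in $f_I(\bar w^h)$ vanishes, then $\xi(\bar w^h)=\xi^j$ for one such $j$, and the other term equals $\sum_{i\in I}(\bar z_i-z_i^j)^2>0$. Thus $f_I(\bar w^h)>0$, and $\gamma_h=0$.

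Finally, fix $j$, take $I=\{i\}$, and let $g$ equal one near $\xi^j$ and zero near the other $\xi^l$. Applying (4) to $g(\xi)$ gives $c_j=0$. Applying it to $z_ig(\xi)$ and $u_eg(\xi)$ then gives $\nabla z_i[b^j]=\nabla u_e[b^j]=0$. As $i\in J$ and $e\in E$ are arbitrary, $b^j=0$.

All the limits in Step 1 are therefore zero. This contradiction proves the inequality. For uniqueness in $\mathcal M_k(\Theta)$, enlarge $\Theta_0$ to contain the atoms of a competing mixture. The rate follows from Proposition 1. ∎

### B.6 Proof of Theorem 4

Put $\kappa=8k^2$ and write $C+i$ for $C\cup\{i\}$. Two mixtures are *equivalent on $C$* if they agree on all slates contained in $C$. By Lemma 1, it suffices to check slates of at most $2k$ items.

Given $C$, call an item $i\notin C$ *$r$-neutral* for a mixture if $d_{C+i}(w,w')=d_C(w,w')$ for all pairs of its atoms with $d_C(w,w')\le r$. The number $|C|-d_C(w,w')$ is the largest multiplicity among the ratios $w_e/w'_e$, $e\in C$. Consequently, if $w=\lambda w'$ on more than half of $C$, then
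$$d_{C+i}(w,w')=d_C(w,w')\iff w_i=\lambda w_i'.\tag{7}$$

**The algorithm.** Start with any set $C$ of $\min(m,6\kappa+1)$ items, and repeat the following.

1. For every $i\in[m]$, query all slates of at most $2k$ items contained in $C+i$.
2. Find a mixture $H$ of at most $k$ logits on $C$ that is equivalent to $G_*$ on $C$.
3. For each $i\notin C$, try to append a positive $i$-th coordinate to every atom of $H$, so that the extension is equivalent to $G_*$ on $C+i$ and $i$ is $2\kappa$-neutral for it.
4. If this succeeds for every $i$, return $H$ with all the appended coordinates. Otherwise, add one item for which it failed to $C$.

Item 2 always has a solution, namely the restriction of $G_*$. If $C=[m]$ there is nothing more to prove, so assume $|C|>6\kappa$.

In a given round, apply Theorem 1 to $G_*-H$ on $C$. It gives a set $J\subset C$ with $|J|\le\kappa$. Rescale all atoms so that $w(C\setminus J)=1$, and group them into classes by their coordinates on $C\setminus J$. Every block has mass zero, so every class contains atoms of both $G_*$ and $H$.

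**Step 1 - The number of rounds.** We claim that the extension to $i$ exists whenever $i$ is $3\kappa$-neutral for $G_*$. By (7), the true atoms in one class then have the same $i$-th coordinate. Give this coordinate to the atoms of $H$ in that class. On $C+i$, the difference $G_*-H$ is still $J$-balanced, and hence null.

To check neutrality, let $q,q'$ be atoms of $H$ with $q=\lambda q'$ on all but $2\kappa$ items of $C$. Let $p,p'$ be true atoms in their respective classes. Then $p=\lambda p'$ on all but $3\kappa<|C|/2$ items of $C$. By neutrality and (7), $p_i=\lambda p_i'$, that is, $q_i=\lambda q_i'$. A further application of (7) proves the claim.

An item added to $C$ is therefore not $3\kappa$-neutral for $G_*$. Adding it increases
$$\sum_{j<l}\min\{d_C(w_*^j,w_*^l),\,3\kappa+1\}.$$
Hence at most $\binom k2(3\kappa+1)$ items are added, and $|C|=O(k^4)$ throughout.

**Step 2 - Correctness.** Consider the last round and fix $i\notin C$. Let $p$ be a true atom, and let $q'$ be any atom of $H$ in its class. We show that $p_i=q_i'$.

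Theorem 1 on $C+i$ gives a set $J_i$ of at most $\kappa$ items for which $G_*-H$ is $J_i$-balanced. Its blocks have zero mass and zero one-dimensional marginals. So, whether or not $i\in J_i$, there are an atom $q$ of $H$ and a number $\lambda>0$ with $q=\lambda p$ on $(C\setminus J_i)\cup\{i\}$. Then $q=\lambda q'$ on $C\setminus(J\cup J_i)$. Since $i$ is $2\kappa$-neutral for $H$, (7) gives $q_i=\lambda q_i'$. Hence $p_i=q_i'$.

All atoms in a class therefore agree on the whole of $[m]\setminus J$. It follows that $G_*-H$ is $J$-balanced on $[m]$, so $H$ is equivalent to $G_*$.

**Step 3 - Cost.** The sets $C$ increase from round to round. With $C$ denoting the final set, at most $m(|C|+2)^{2k}=k^{O(k)}m$ distinct slates are queried.

Neutrality is a Boolean combination of equations $w_ew'_f=w_fw'_e$. Each search in items 2 and 3 thus asks for a point of a semialgebraic set whose description has size bounded in terms of $k$. Such a point can be found, or shown not to exist, in $O_k(1)$ steps by cylindrical algebraic decomposition [3]. There are $O(k^4m)$ searches in total. ∎
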